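# Information Directed Reinforcement Learning Learns in Quasi-Polynomial Time under Conjugate Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-directed sampling weighs regret against information about the optimal decision. In reinforcement learning that decision is the optimal policy, and the resulting algorithm has had a subexponential guarantee only for known transitions. We prove one for unknown transitions. Under standard Dirichlet–Gaussian priors, its Bayesian regret over $T$ episodes of length $H$ is at most $(|S||A|H\log T)^{O(\log H)}T^{2/3}$, with no assumption on reachability or gaps. Independence of the prior is not sufficient for this: for a prior made of independent fair coins, the regret stays linear for $(|S||A|H)^{H^{\Omega(1)}}$ episodes.

## 1. Introduction

An agent acting in an unknown Markov decision process (MDP) has to decide how much reward to give up in order to learn. Optimistic agents act as if every poorly understood part of the environment were favorable (Kearns & Singh, 2002; Brafman & Tennenholtz, 2002; Azar et al., 2017).

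Posterior sampling (PSRL) instead follows the optimal policy of one MDP drawn from the posterior (Osband et al., 2013). Its Bayesian regret is now known to be minimax optimal in leading order, up to logarithms, for arbitrary priors (Goo & Hong, 2026).

Information-directed sampling (IDS) makes the trade explicit by minimizing squared regret per unit of information about the optimal action (Russo & Van Roy, 2018). Zanette & Sarkar (2017) extended it to episodic MDPs under the name EXACT-IDRL, with the optimal policy in place of the optimal action. They bounded its regret for known transitions by a reduction to linear bandits. With unknown transitions the reduction fails, and generic bandit bounds give constants exponential in $H$.

Later guarantees change the learning target. Hao & Lattimore (2022) measure information about the whole MDP or a discretization of it; see also the correction by Moradipari et al. (2023). Lu et al. (2023) and Chen (2026) give general bounds in terms of an information ratio that must be controlled separately. There is also reason to doubt the original target. Against mixtures of tabular MDPs, the corresponding ratio is exponentially large (Liu et al., 2022; Foster et al., 2022). Those examples couple different state-action pairs, and say nothing about the product priors used in practice. To our knowledge, no subexponential bound for EXACT-IDRL has been published under such priors.

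This paper establishes the following:

- Under conjugate priors, EXACT-IDRL learns in quasi-polynomially many episodes. If the prior pseudo-counts are polynomially large, its regret is $\sqrt T$ times a polynomial (Theorem 1).
- For general priors that are independent across state-action pairs, the exponent $O(\log H)$ must be replaced by at least $H^{\Omega(1)}$ (Theorem 2).

## 2. Preliminaries

The MDP has $H$ layers, at most $|S|$ states per layer, at most $|A|$ actions per state, and a fixed initial state $v_1$. Each layer has its own parameters. We write $v$ for states, $y,z$ for state-action pairs, and $h(\cdot)$ for the layer, and we set $N=|S||A|H$. Pair $z$ has mean reward $r_z$ and transition vector $P_z$.

Policies are deterministic and Markov. The optimal policy $\mu^*$ is computed by backward induction, with ties broken uniformly and independently at each state. Value functions are denoted by $V^\mu$ and $V^*$.

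### 2.1. Bayesian Regret

The MDP is drawn from the agent's prior. Given the history $\mathcal F_t$ before episode $t$, let

$$\Delta_t(\mu)=\mathbb E[V^*(v_1)-V^\mu(v_1)\mid\mathcal F_t],\qquad \mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E\,\Delta_t(\mu_t).$$

### 2.2. Information Gain

The information gain $I_t(\mu)$ is the mutual information, under the posterior, between $\mu^*$ and one rollout of $\mu$. By the chain rule,

$$\sum_t\mathbb E\,I_t(\mu_t)\le |S|H\ln|A|\le N.\tag{1}$$

### 2.3. Information Ratio

EXACT-IDRL draws $\mu_t$ from a distribution $\pi$ over policies that minimizes $(\pi^\top\Delta_t)^2/\pi^\top I_t$, with $0/0=0$. We drop $t$ when the posterior is fixed, and write $\Delta_*,I_*$ for the regret and information gain of the minimizer.

Suppose $\Delta_*,I_*>0$. Differentiating the ratio toward any policy $\mu$ gives $2\Delta(\mu)\ge\Delta_*(1+I(\mu)/I_*)$. Hence

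$$\Delta_*\le2\Delta(\mu),\qquad \Delta_*I(\mu)\le2\Delta(\mu)I_*.\tag{2}$$

This use of the optimality condition is standard (Kirschner et al., 2021; Lattimore & György, 2021).

## 3. EXACT-IDRL with Conjugate Priors

### 3.1. Notation

**Definition 1.** *A belief is* conjugate *if rewards are observed with independent $\mathcal N(0,1)$ noise, all parameters are independent, and*

$$r_z\sim\mathcal N(m_z,1/n_z),\qquad P_z\sim\mathrm{Dirichlet}(\alpha_z),\qquad a_z:=\|\alpha_z\|_1\ge n_z\ge1.$$

*Entries of $\alpha_z$ may vanish, and a known $P_z$ is allowed as the case $a_z=\infty$.*

A visit adds one to both $a_z$ and $n_z$, so every posterior is again conjugate. The definition covers standard Gaussian rewards with Dirichlet parameters $1$ or $1/|S|$. It also covers sparse priors on chains, where undirected exploration takes exponential time.

### 3.2. Instantaneous Regret

Let $\mu'$ be an independent copy of $\mu^*$, so that $\Delta_{\rm PS}=\mathbb E\Delta(\mu')$ is the regret of PSRL. The main step shows that if this regret is not small, then some rollout is informative about $\mu^*$ itself.

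**Proposition 1.** *There is an absolute constant $c$ such that, for every conjugate belief and every $L\ge\max\{2,N,\max_z|m_z|\}$,*

$$\Delta_{\rm PS}\le L^{c\log_2(2H)}\Big(\sqrt{\max\nolimits_\mu I(\mu)}+e^{-L}\Big).$$

### 3.3. Bayesian Regret Bound

**Theorem 1.** *There is an absolute constant $c$ with the following property. Take a conjugate prior and let $L=N+\max_z|m_z|+2\ln T+2$. Then* EXACT-IDRL *satisfies*

**(a)** $\mathrm{BayesRegret}(T)\le L^{c\log_2(2H)}\,T^{2/3}$;

**(b)** $\mathrm{BayesRegret}(T)\le L^{c}\sqrt T$, *provided that $n_z\ge L^c$ for every $z$.*

Appendix A contains the proofs. In outline, we first separate well-known pairs from poorly known ones, following Kearns & Singh (2002). After a change of variables, the optimal value is a fixed convex function whose gradient is determined by $\mu^*$. Its expected curvature bounds the regret. Gaussian integration by parts turns this curvature into a correlation between $\mu^*$ and observed rewards.

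That correlation can be canceled if later optimal decisions redirect the agent unpredictably. However, the variance of this redirection is bounded by curvature *within the same window of layers*. Halving the window therefore costs only a polynomial factor. The recursion has the shape of the one in Savitch (1970), and it produces the exponent $\log H$.

## 4. EXACT-IDRL with Coin Priors

One might expect Theorem 1 to follow from independence alone. It does not.

**Definition 2.** *In a* coin prior, *all rewards are known. Each pair either has a known transition vector, or moves deterministically to one of two known successors, selected once by its own independent fair coin.*

A fair coin is the limit of $\mathrm{Dirichlet}(\alpha,\alpha)$ as $\alpha\to0$.

**Theorem 2.** *For every sufficiently large integer $k$, there is a coin prior with $|S|\le|A|=2^{k^9}$, $H\le k^{22}$ and total reward in $[0,1]$, under which* EXACT-IDRL *has*

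$$\mathrm{BayesRegret}(T)\ge T/10\qquad\text{for all }T\le\tfrac12|A|^{k/4}.$$

PSRL learns this prior in polynomially many episodes (Goo & Hong, 2026).

Appendix B gives the construction. Given $\mu^*$, a rollout reveals the preferred successor of a state with probability only about $1/|A|$. We make any $k-1$ preferences along a typical path jointly uniform, an idea borrowed from private circuits (Ishai et al., 2003). The new difficulty is that these random-looking preferences must be Bellman optimal. We enforce them with hidden bonuses, and design a gate that needs only a small bonus to deliver a large value. The bonuses can then come from a rarely visited copy of the same construction.

## 5. Conclusion

Under conjugate priors, information about the optimal policy is enough to direct exploration when transitions are unknown. Theorem 2 shows that this depends on the form of the prior as well as its independence.

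Several questions remain. We do not know whether the constant in Theorem 1(a) can be made polynomial, or its rate improved to $\sqrt T$. Our bounds are weaker than those for PSRL. The proof does not cover parameters shared across timesteps or unknown noise variances, so it does not apply to the exact experiments of Zanette & Sarkar (2017). It also does not analyze their sampled approximation.

## Appendix A. Conjugate Priors

### A.1. A Change of Variables

Fix a belief and $L$ as in Proposition 1. The letter $C$ denotes $L^{c}$ for an absolute constant $c$ that may change from line to line. A threshold $\tau\le1/4$ will be fixed in Section A.5. **Until then, $C$ does not depend on $\tau$.**

Let $u_z=n_z^{-1/2}$, $w_z=\min(u_z,\tau)$ and $w=\mathrm{diag}(w_z)$. Call $z$ *settled* if $u_z\le\tau$, and *rough* otherwise.

View $P$ as a pairs-by-states matrix with zero rows in the last layer, and let $\bar P=\mathbb EP$. Let $K$ have row $\bar P_z$ at settled pairs and row zero at rough pairs, and put $D=P-K$.

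Let $G^\mu(v,y)$ be the probability that $\mu$, started at $v$, plays $y$ under $P$. Let $\Phi^\mu(v,y)$ be the same probability under $K$, where the walk stops just after its first rough pair. The resolvent identity gives

$$G^\mu=\Phi^\mu+\Phi^\mu DG^\mu=\Phi^\mu+G^\mu D\Phi^\mu.\tag{3}$$

The following matrices are therefore inverses:

$$J^\mu=\mathrm{Id}+w^{-1}DG^\mu w,\qquad (J^\mu)^{-1}=\mathrm{Id}-w^{-1}D\Phi^\mu w.\tag{4}$$

Define

$$R=1+\sum_z\frac{|r_z-m_z|+\|P_z-\bar P_z\|_1}{u_z}.$$

An off-diagonal entry of either matrix in (4) vanishes unless its column lies in a later layer than its row. Its absolute value is at most $1$ in a rough row and at most $\tau R$ in a settled row. Also $\|V^*\|_\infty\le CR$.

A Beta variable whose parameters sum to $a$ is sub-Gaussian with variance proxy $1/(4(a+1))$ (Marchal & Arbel, 2017). Since $a_z\ge n_z$, Hölder's inequality gives $\mathbb Ee^{R/2}\le e^C$.

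By independence of the layers, the mean of a visiting probability under a fixed policy equals its value under $\bar P$. Let $q(v)$ be the largest probability of reaching $v$ from $v_1$ under $\bar P$, and let $q(v,y)=\max_\mu\Phi^\mu(v,y)$.

Now set

$$W=r+DV^*,\qquad \varphi_v(W)=\max_\mu\,(\Phi^\mu W)(v).$$

Since $r+PV^*=W+KV^*$, we have $V^*=\varphi(W)$, and $\mu^*$ is also optimal for kernel $K$ and rewards $W$. Each $\varphi_v$ is a deterministic convex function of the coordinates in layers $h(v)$ and later. Almost surely $\mu^*$ is unique, and

$$f_v:=\nabla\varphi_v(W)=\Phi^{\mu^*}(v,\cdot).$$

Given $P$, the map $W\mapsto r=W-D\varphi(W)$ is a triangular, piecewise linear bijection of determinant one, with $\partial W/\partial r=wJ^{\mu^*}w^{-1}$. The density $p(W\mid P)$ is thus the Gaussian density of $r$ evaluated at $W-D\varphi(W)$.

Write $\partial_y=\partial/\partial W_y$, and define

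$$\Lambda_v=w\,\nabla^2\varphi_v(W)\,w\succeq0,\qquad F(v,j)=\sum_{h(y)\le j}\mathbb E\Lambda_v(y,y).$$

To give the Hessian a meaning, convolve $\varphi_v$ with a smooth probability density of small support in the definitions of $f_v$ and $\Lambda_v$, and nowhere else. The smoothed $f_v(y)$ lies in $[0,q(v,y)]$ and converges almost surely as the support shrinks. By (7) below, $F$ converges too. All estimates are uniform in the smoothing and pass to the limit by dominated convergence.

### A.2. Integration by Parts

**Lemma 1.** *Let $g\ge0$ depend on $(W,P,\mu')$ and be locally Lipschitz in $W_y$, with at most exponential growth. Then*

$$\mathbb E[\Lambda_v(y,y)g]\le q(v,y)\,\mathbb E\big[R^2g+w_y|\partial_yg|\big].\tag{5}$$

*Moreover, for a sufficiently large $R_0=C$,*

$$\mathbb E\big[(1+\operatorname{tr}\Lambda_v)R^6\,\mathbb 1\{R>R_0-1\}\big]\le e^{-L}.\tag{6}$$

*Proof.* Integration in $W_y$ gives

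$$\mathbb E[\Lambda_v(y,y)g]=-w_y^2\,\mathbb E\big[f_v(y)(\partial_yg+g\,\partial_y\log p)\big].\tag{7}$$

By (4), $w_y|\partial_yr_z|\le w_zR\le u_zR$. Hence $w_y|\partial_y\log p|\le R^2$, which proves (5), and $w_y|\partial_yR|\le NR$.

Taking $g=e^{R/4}$ yields $\mathbb E[(1+\operatorname{tr}\Lambda_v)e^{R/4}]\le e^C$, and (6) follows. ∎

We use (6) repeatedly in the following way. If $0\le X\le C(1+\operatorname{tr}\Lambda_v)$, then $\mathbb E[R^6X]\le C(\mathbb EX+e^{-L})$.

### A.3. Curvature Controls Fluctuations and Regret

**Lemma 2.** *For all $v$ and $y$,*

$$w_y\,\mathbb E|f_v(y)-\mathbb Ef_v(y)|\le C\tau^{-1}\big(F(v,H)+e^{-L}\big),\tag{8}$$

$$w_y^2\operatorname{Var}f_v(y)\le C\tau^{-2}\big(\mathbb E\Lambda_v(y,y)+e^{-L}\big).\tag{9}$$

The right side of (9) involves only the coordinate $y$. This keeps the later recursion inside a window of layers.

*Proof.* We first derive an $L^1$ Poincaré inequality by the usual route through one-dimensional isoperimetry (cf. Bobkov & Houdré, 1997).

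Fix all parameters except $(r_z,P_z)$. Let $V$ be the optimal value on the next layer, and put $B=1+\|V\|_\infty^2$. Then $W$ depends on $(r_z,P_z)$ only through the centered variable

$$\xi=r_z-m_z+(P_z-\bar P_z)V.$$

The law $\mathrm{Dirichlet}(\alpha)$ is stationary for the generator $\sum_{i,l}x_i(\delta_{il}-x_l)\partial_i\partial_l+\sum_i(\alpha_i-\|\alpha\|_1x_i)\partial_i$ (Ethier & Kurtz, 1981). Together with Gaussian integration by parts, this gives

$$\mathbb E[\xi\psi(\xi)]=\mathbb E\big[(u_z^2+\operatorname{Var}_{P_z}(V)/a_z)\,\psi'(\xi)\big]$$

for smooth $\psi$ with bounded derivative. Let $\varrho$ be the continuous density of $\xi$. Letting $\psi$ tend to a step function shows that $\mathbb E[\xi\mathbb 1\{\xi>x\}]\le u_z^2B\varrho(x)$.

If $x$ exceeds the median $x_0$, then

$$\mathbb E[\xi\mid\xi>x]\ge\mathbb E[\xi\mid\xi>x_0]=\mathbb E|\xi-x_0|\ge u_z/2,$$

where the last step uses the Gaussian summand. So $\mathbb P(\xi>x)\le2u_zB\varrho(x)$, and the symmetric bound holds below $x_0$. Integrating against $|\psi'|$ gives

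$$\mathbb E|\psi(\xi)-\mathbb E\psi(\xi)|\le4u_zB\,\mathbb E|\psi'(\xi)|.$$

For a Lipschitz function $g(W)$, a martingale decomposition gives $\mathbb E|g-\mathbb Eg|\le\sum_z\mathbb E|g-\mathbb E_zg|$, where $\mathbb E_z$ integrates out $(r_z,P_z)$. Using $B\le CR^2$, $u_z\le w_z/\tau$ and $\partial W/\partial r=wJ^{\mu^*}w^{-1}$, we obtain

$$\mathbb E|g-\mathbb Eg|\le C\tau^{-1}\sum_z\mathbb E\big[R^3w_z|\partial_zg|\big].\tag{10}$$

For $g=w_yf_v(y)$ we have $w_z|\partial_zg|=|\Lambda_v(y,z)|\le\operatorname{tr}\Lambda_v$. This proves (8).

For (9), let $X$ be $w_yf_v(y)$ minus a median, so that $|X|\le1$. Put

$$U=\mathbb E\Lambda_v(y,y)+e^{-L},\qquad U_z=\mathbb E[X^2\Lambda_v(z,z)].$$

Recall that $\Lambda_v(y,z)^2\le\Lambda_v(y,y)\Lambda_v(z,z)$. Applying (5) in coordinate $z$ to $X^2$ gives

$$U_z\le C(\mathbb EX^2+e^{-L})+2\sqrt{UU_z},$$

so $U_z\le C(\mathbb EX^2+U)$.

Zero is a median of $g=X|X|$, so $\mathbb EX^2\le\mathbb E|g-\mathbb Eg|$. By (10) and Cauchy–Schwarz,

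$$\mathbb EX^2\le C\tau^{-1}\sum_z\sqrt{UU_z}\le C\tau^{-1}\sqrt{U(\mathbb EX^2+U)}.$$

Hence $\mathbb EX^2\le C\tau^{-2}U$. ∎

**Lemma 3.** $\Delta_{\rm PS}\le C\tau^{-2}\big(\max_vq(v)F(v,H)+e^{-L}\big)$.

*Proof.* Let $\delta=V^*-\Phi^{\mu'}W\ge0$. From $V^{\mu'}=G^{\mu'}(W-DV^*)$ and (3),

$$V^*-V^{\mu'}=(\mathrm{Id}+G^{\mu'}D)\delta\le(\mathrm{Id}+G^{\mu'}P)\delta.$$

The $(v_1,v)$ entry of the last matrix is the probability of visiting $v$. Given $\mu'$, it is independent of $\delta(v)$ and has mean at most $q(v)$. Thus $\Delta_{\rm PS}\le\sum_vq(v)\mathbb E\delta(v)$.

For both kinds of pair, $|W_y-m_y|\le C\tau^{-1}R^2w_y$. By (8),

$$\mathbb E\delta(v)=\sum_y\mathbb E\big[(f_v(y)-\mathbb Ef_v(y))(W_y-m_y)\big]\le C\tau^{-2}\big(F(v,H)+e^{-L}\big).\tag{11}$$

Summing over $v$ proves the lemma. ∎

### A.4. Passing Through Settled Pairs

Fix $v$ and $j\ge h(v)$, and restrict all pairs-by-pairs matrices to layers at most $j$. Triangularity preserves (4). Write $\Lambda=\Lambda_v$ and $J=J^{\mu^*}$.

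Let $\Gamma$ agree with $J^{\mu'}$ in rough rows and with the identity in settled rows. Define

$$\Theta_y=(\Lambda J\Gamma^\top)(y,y),$$

which satisfies $|\Theta_y|\le CR\operatorname{tr}\Lambda$.

Observing $y$ requires reaching it, and this biases the transitions along the way. For a path of settled pairs $z$ with successors $s_z$ of positive mean probability, call

$$\lambda=\prod_zP_z(s_z)/\bar P_z(s_z)$$

its *path weight*.

**Lemma 4.** *If $\tau\le1/C$ and $\lambda$ is a convex combination of path weights, then*

$$|\mathbb E[\lambda\Theta_y]-\mathbb E\Theta_y|\le C\tau F(v,j)+Ce^{-L},\qquad \mathbb E[\lambda Rf_v(y)]\le C\big(\mathbb Ef_v(y)+e^{-L}\big).$$

*Proof.* It suffices to treat one path. Weighting by $\lambda$ adds one to $\alpha_z(s_z)$ along the path. The resulting Dirichlet law is that of

$$P'_z=(1-\beta_z)P_z+\beta_ze_{s_z},$$

with independent $\beta_z\sim\mathrm{Beta}(1,a_z)$ (Sethuraman, 1994). Set $\beta_z=0$ off the path and at known transitions. For any integrable $\Psi$,

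$$\mathbb E[\lambda\Psi(W,P)]=\mathbb E[\ell\,\Psi(W,P')],\qquad \ell=\frac{p(W\mid P')}{p(W\mid P)}.$$

Let $r'=W-(P'-K)\varphi(W)$. Within this proof, enlarge $R$ by $\sum_zn_z\beta_z$, and let $R'$ be the same expression with $(r',P')$ in place of $(r,P)$. Note that $\mathbb P(n_z\beta_z>x)\le e^{-x}$.

Under $\ell\,\mathbb P$, the pair $(P,\beta)$ has its original law, and $r'$ is an independent Gaussian vector with the original law of $r$. Also $\|P'_z-P_z\|_1/u_z\le2\tau n_z\beta_z$. Hence $\mathbb Ee^{R/2}$ and $\mathbb E[\ell e^{R'/2}]$ are at most $e^C$. The proof of (6) therefore applies to $R$ under $\mathbb P$ and to $R'$ under $\ell\,\mathbb P$, after increasing $R_0$ if necessary.

Suppose $\min(R,R')\le R_0$. Both MDPs have optimal value $\varphi(W)$, so $\|\varphi(W)\|_\infty\le C$. Along the path,

$$|r'_z-r_z|+\|P'_z-P_z\|_1\le Cu_z^2,\qquad u_z\le\tau.$$

It follows that $|R-R'|\le C\tau\le1$ and $|\ell-1|\le C\tau$.

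Replacing $P$ by $P'$ at fixed $W$ leaves $\Lambda$, $f_v$ and $\mu^*$ unchanged. By (4), it changes each $(J^\mu)^{-1}$, and hence each $J^\mu$, by at most $C\tau$. So $\Theta_y$ changes by at most $C\tau\operatorname{tr}\Lambda$.

These bounds give both claims on $\{R\le R_0\}$. On its complement $R'>R_0-1$, and the two versions of (6) bound the remainder. ∎

### A.5. Proof of Proposition 1

**Step 1: curvature is a correlation, up to redirection.** Define

$$Z_y=\sum_{h(z)\le j}(w\Gamma w^{-1})(y,z)\,w_z^2n_z\,(r_z-m_z).$$

For each $y$, let $\lambda_y$ be any convex combination of path weights. Gaussian integration by parts in $r$, given $P$ and $\mu'$, yields

$$\mathbb E[\lambda_yf_v(y)Z_y]=\mathbb E[\lambda_y\Theta_y].$$

Since $0\preceq\Lambda\preceq N\operatorname{diag}\Lambda$ and $\|J^{-1}\|\le NR$,

$$\begin{aligned}2\sum_y\Theta_y=2\operatorname{tr}(\Gamma^\top\Lambda J)&\ge\operatorname{tr}(J^\top\Lambda J)-\operatorname{tr}\big((J-\Gamma)^\top\Lambda(J-\Gamma)\big)\\&\ge\frac{\operatorname{tr}\Lambda}{(NR)^2}-N\sum_y\Lambda(y,y)\,b_y,\end{aligned}$$

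where $b_y=\|(J-\Gamma)(y,\cdot)\|_2^2$. For settled $y$ we have $b_y\le N\tau^2R^2$, and for rough $y$ we have $b_y\le N$. Taking expectations and applying Lemma 4 gives

$$F(v,j)\le C\Big(\sum_y\big|\mathbb E[\lambda_yf_v(y)Z_y]\big|+\sum_{y\text{ rough}}\mathbb E[\Lambda(y,y)b_y]+e^{-L}\Big)+C\tau F(v,j).\tag{12}$$

**Fix $\tau=L^{-c_0}$**, with the absolute constant $c_0$ large enough for Lemma 4 and for the last term to be at most $F(v,j)/2$. Absorb that term. From now on, $C$ includes powers of $1/\tau$.

**Step 2: the correlation is visible in one rollout.** If $q(v,y)=0$, then $f_v(y)=0$. Otherwise, consider the policy that attains $q(v)$ before layer $h(v)$, attains $q(v,y)$ from there through layer $h(y)$, and then follows $\mu'$.

Define a statistic $Y$ of its rollout. It is zero unless the rollout visits $v$ and then plays $y$, with only settled pairs played from $v$ until $y$. In that case

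$$Y=\sum_zw_z^2n_z(\hat r_z-m_z),$$

where $\hat r_z$ is the observed reward. The sum includes $z=y$ and, if $y$ is rough, all later visited pairs up to layer $j$.

Given the MDP, the probability of the required passage from $v$ to $y$ is $q(v,y)\lambda_y$ for a convex combination $\lambda_y$ of path weights. Use this $\lambda_y$ in (12).

Let $g=f_v(y)/q(v,y)\in[0,1]$, which is a function of $\mu^*$. The layers before $v$ are independent of the rest, so

$$\mathbb E[gY]=q(v)\,\mathbb E[\lambda_yf_v(y)Z_y].$$

Given only $\mu'$ and the visited pairs, $Y$ is centered Gaussian with variance at most $2H$. If $\mu^*$ and the rollout were independent, we would have $\mathbb Ee^{tgY}\le e^{t^2H}$ for all real $t$. With $I_{\max}=\max_\mu I(\mu)$, the Donsker–Varadhan inequality gives $t\,\mathbb E[gY]\le I_{\max}+t^2H$. Therefore

$$q(v)\,\big|\mathbb E[\lambda_yf_v(y)Z_y]\big|\le2\sqrt{HI_{\max}}.\tag{13}$$

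**Step 3: redirection is bounded by later curvature.** Let $y$ be rough. The variable $b_y$ depends on $\mu^*$ only through later layers, so it does not depend on $W_y$. By (5),

$$\mathbb E[\Lambda(y,y)b_y]\le q(v,y)\,\mathbb E[R^2b_y].$$

By (4), $J-J^{\mu'}=J^{\mu'}w^{-1}D(\Phi^{\mu^*}-\Phi^{\mu'})wJ$. Its row $y$ equals

$$\tau^{-1}\sum_{v':\,h(y)<h(v')\le j}\gamma_{v'}\,(\Phi^{\mu^*}-\Phi^{\mu'})(v',\cdot)\,wJ,\qquad \gamma=(e_y^\top+P_yG^{\mu'})D.$$

Since $|D|\le P+\bar P$, we have $|\gamma_{v'}|\le2$. Given $\mu'$, the coefficient $\gamma_{v'}$ depends only on layers before $v'$. The mean of its absolute value is at most $2q(y\to v')$, where $q(y\to v')$ is the largest probability of reaching $v'$ from $y$ under $\bar P$.

Square the row and use this independence. Since $\mu'$ is an independent copy of $\mu^*$,

$$\mathbb E[R^2b_y]\le C\sum_{v'}q(y\to v')\sum_{h(z)\le j}w_z^2\operatorname{Var}f_{v'}(z)+Ce^{-L}.$$

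Concatenating policies shows that $q(v)q(v,y)q(y\to v')\le q(v')$. Now (9) yields

$$q(v)\,\mathbb E[\Lambda(y,y)b_y]\le C\sum_{v':\,h(y)<h(v')\le j}q(v')F(v',j)+Ce^{-L}.\tag{14}$$

**Step 4: halving the window.** Let $F_l$ be the maximum of $q(v)F(v,j)$ over windows $[h(v),j]$ of at most $l$ layers. Put $\epsilon=\sqrt{I_{\max}}+e^{-L}$.

For a single layer the sum in (14) is empty, so (12)–(14) give $F_1\le C\epsilon$.

In a window of at most $2l$ layers, use $b_y\le N$ for rough pairs in the first $l$ layers, and use (14) for the remaining ones. Either way, only windows of at most $l$ layers appear. Thus

$$F_{2l}\le C(\epsilon+F_l).$$

After $\lceil\log_2H\rceil$ iterations, Lemma 3 gives the proposition. ∎

### A.6. Proof of Theorem 1

Each posterior mean differs from its prior mean by a $1$-sub-Gaussian variable, by Jensen's inequality. In any episode, all posterior means therefore lie in $[-L,L]$, except with probability at most $T^{-2}$. An episode's regret is at most $2H\max_z|r_z|$. By Cauchy–Schwarz, the exceptional events contribute at most $C$ in total.

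In the remaining episodes Proposition 1 applies, and $e^{-L}\le1/T$. The minimal information ratio is finite: if $I_{\max}=0$, letting $L\to\infty$ in the proposition gives a policy with zero regret. So (2) holds whenever $\Delta_*>0$.

**(a)** Let $Q$ be the prefactor in Proposition 1. By (2), $\Delta_*\le2Q(\sqrt{I_{\max}}+e^{-L})$ and $\Delta_*I_{\max}\le CI_*$. Hence either $\Delta_*\le4Qe^{-L}$, or

$$\Delta_*^3\le16Q^2\Delta_*I_{\max}\le CQ^2I_*.$$

Summing over episodes with Hölder's inequality and (1) proves (a).

**(b)** For $c\ge2c_0$, no pair is ever rough. Take $v=v_1$ and $j=H$. Then $Z_y=r_y-m_y$ and $\mathbb EW=m$, so $\Delta_{\rm PS}=\mathbb E\delta(v_1)$.

Let $I_{\rm PS}=\mathbb EI(\mu')$. Fix $y$ and write $f=f_{v_1}(y)$ and $\bar f=\mathbb Ef$. Given the MDP, PSRL plays $y$ with probability $\bar f\lambda_y$, for a convex combination $\lambda_y$ of path weights. We claim that

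$$|\mathbb E[\lambda_yfZ_y]|\le C(\sqrt{I_{\rm PS}}+e^{-L}).$$

If $\bar f\le\sqrt{I_{\rm PS}}$, this follows from the second part of Lemma 4.

Otherwise let $Y=\mathbb 1\{y\text{ is played}\}(\hat r_y-m_y)$, so that $\mathbb E[fY]=\bar f\,\mathbb E[\lambda_yfZ_y]$. If $\mu^*$ were independent of $\mu'$ and its rollout, we would have $\mathbb Ee^{tfY}\le1+2t^2\bar f^2$ for $|t|\le1$. Donsker–Varadhan gives $t\,\mathbb E[fY]\le I_{\rm PS}+2t^2\bar f^2$. Optimizing over $|t|\le1$ yields $|\mathbb E[fY]|\le3\bar f\sqrt{I_{\rm PS}}$, which proves the claim.

By (11) and (12), $\Delta_{\rm PS}\le C(\sqrt{I_{\rm PS}}+e^{-L})$. So either PSRL has information ratio at most $C$, or $\Delta_*\le2\Delta_{\rm PS}\le Ce^{-L}$. In both cases $\Delta_*\le C(\sqrt{I_*}+e^{-L})$. Cauchy–Schwarz and (1) complete the proof. ∎

## Appendix B. Proof of Theorem 2

The notation here is independent of Appendix A. Set

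$$m=k^3,\qquad n=320m^2k,\qquad d=(n+1)k+1,\qquad \eta=\frac1{40m},\qquad J=k^{10}.$$

### B.1. Components

We build an acyclic MDP and make it layered by inserting single-action states. Each episode ends at *win*, with reward $1$, or at *lose*, with reward $0$. There are no other rewards. We use three kinds of state:

- A *lottery* has one action and known transitions.
- A *key bit* has one action, whose coin selects win or lose. Its value is $1$ or $0$.
- A *switch* has two successors, labeled $\pm1$, and $|A|$ actions. Each action has its own coin.

Let $\mathcal G$ be the event that every switch has an action leading to each successor. On $\mathcal G$, the value of a switch is the maximum of its successors' values. All optimal values below are computed on $\mathcal G$.

**Tables.** Let $\kappa$ consist of $m$ key bits, and let $F:\{0,1\}^m\to[0,1]$. For each $x\in\{0,1\}^m$ there is a lottery of value

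$$\frac1{2m}\sum_i\Big(x_i\kappa_i+\frac{1-x_i}2\Big)+\frac{F(x)}{4m}=\frac1{4m}\sum_i(1+\kappa_i)+\frac{F(x)-\|x-\kappa\|_1}{4m}.$$

This is maximized at $x=\kappa$. A binary tournament of switches over these lotteries therefore has value $F(\kappa)/(4m)$ plus a term that does not depend on $F$. Call it a *plain table* for $F$. The same construction works for any key length.

**Keys and pads.** There are stages $0,\dots,J$ and independent $m$-bit keys $\kappa_1,\dots,\kappa_J$.

For stage $j<J$, take the XOR of two disjoint substrings of $\kappa_{j+1}$ of length $\lfloor m/2\rfloor$, and cut two disjoint seeds from it. The seeds remain independent and uniform given any one key bit. Each seed generates $md$ signs, called *pads*, any $k^2$ of which are independent and uniform. This needs only $O(k^2\log k)$ bits per seed (Alon et al., 1987).

### B.2. Gates and Stages

Stage $J$ consists of plain tables on $\kappa_J$. For $1\le j<J$, a stage-$j$ table is a tournament on $\kappa_j$ in which every switch is replaced by the gate described below. Stage $0$ is a single gate with inputs $v_+=\text{win}$ and $v_-=\text{lose}$.

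Consider a gate with inputs $v_+,v_-$. Let $s=+1$ if the best tournament lottery below $v_+$ is at least as good as the best below $v_-$, and let $s=-1$ otherwise. This is a function of $\kappa_j$. In stage $0$, set $s=+1$.

The gate is a binary tree of switches of depth $d$. Write a leaf as $y=(y_0,y^1,\dots,y^{n+1})$, where $y_0\in\{\pm1\}$ and each *block* $y^i$ lies in $\{\pm1\}^k$. Let $\chi(\cdot)$ denote the product of entries, and put $\chi_i=\chi(y^i)$.

Each tournament level has its own pads $\rho_0\in\{\pm1\}$ and $\rho^1,\dots,\rho^{n+1}\in\{\pm1\}^{k-1}$, shared by all gates of that stage and level. The vector $\rho^{n+1}$ comes from the second seed, and the others come from the first.

Block $i$ is *matched* if its first $k-1$ entries equal $\rho^i$. Define

$$b_0=y_0\rho_0,\qquad b_i=\begin{cases}b_{i-1}&\text{if block }i\text{ is matched},\\-\chi_i&\text{otherwise}\end{cases}\qquad(1\le i\le n).$$

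The *intended move* $\sigma$ at a switch is read from the following list, according to its depth:

$$s\rho_0\ \text{ at the root},\qquad(\rho^i,\,s\chi(\rho^i))\ \text{ in block }i\le n,\qquad(\rho^{n+1},\,b_n\chi(\rho^{n+1}))\ \text{ in block }n+1.$$

Let $e(y)$ count the unintended moves in block $n+1$. For a fixed leaf and level, this is a function of $\kappa_{j+1}$ alone. Leaf $y$ is a lottery that moves:

- with probability $1-2\eta$, to $v_{\chi_i}$, for $i$ uniform in $\{1,\dots,n+1\}$;
- with probability $\eta$, to the stage-$(j+1)$ table for $1-e(y)/k$;
- with probability $2^{-J}$, to a plain table on $(\kappa_j,\kappa_{j+1})$ for the fraction of intended moves along $y$ (with $\kappa_0$ empty);
- otherwise, to lose.

Tables in the next stage are shared, so each stage needs at most $m2^d$ of them. The construction has $2^{O(k^8)}$ states and depth $O(Jmd)=O(k^{21})$, as required.

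**Lemma 5.** *On $\mathcal G$, a stage-$j$ table for $F$ has value $c_j+a_jF(\kappa_j)$, where $a_j\ge1/(8m)$ and $c_j$ do not depend on $F$. At every switch of a gate, the intended successor is strictly better than the other.*

*Proof.* Use downward induction on $j$ and, within a stage, upward induction on the tournament level. We show that each gate has value $(1-2\eta)\max\{V^*(v_+),V^*(v_-)\}$ plus a term common to its stage.

Put $\theta=(V^*(v_+)-V^*(v_-))/2$. By induction, $s\theta=|\theta|\le1/2$. Ignore the plain table for now. Up to a positive affine transformation, the value of leaf $y$ is

$$\theta\sum_{i=1}^{n+1}\chi_i-\gamma e(y),\qquad \gamma=\frac{(n+1)\eta a_{j+1}}{k(1-2\eta)}\ge1.$$

In the last block, further unintended moves cost at least $1$ and gain at most $2|\theta|\le1$. Following $\sigma$ is therefore optimal from every node of that block. Following it throughout the block gives $\chi_{n+1}=b_n$.

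We claim that the optimal score after block $i\le n$ is

$$\theta\Big(b_i+\sum_{l=1}^{i}\chi_l\Big)+(n-i)|\theta|.$$

This holds for $i=n$. The choices in block $i$ affect only $\theta(b_i+\chi_i)$. This quantity is zero if the block is unmatched. If the block is matched, it equals $\theta(b_{i-1}+\chi_i)$, whose maximum $\theta b_{i-1}+|\theta|\ge0$ is attained by $\sigma$. So $\sigma$ is optimal from every node of block $i$, and the claim passes to $i-1$.

At the root, $\sigma$ gives $b_0=s$ and total score $(n+1)|\theta|$.

The plain table adds a bonus strictly increasing in the number of intended moves, which makes $\sigma$ uniquely optimal. On the intended path both table functions equal $1$, so the gate has the asserted value. Finally, $a_j=(1-2\eta)^m/(4m)\ge1/(8m)$. ∎

### B.3. Information Gain

Call this construction the *maze*. Fix a policy $\mu$ and condition on $\mathcal G$.

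Given the keys, the coins and optimal actions at different switches are independent. At a switch $v$, the action $\mu^*(v)$ is uniform by symmetry. These actions are thus independent of the keys.

At a gate switch, each action's coin, read as a sign, has mean zero, and the coin of $\mu^*(v)$ equals $\sigma(v)$. By symmetry among the other actions, the move made by $\mu$ has mean $\sigma(v)t_v$ given $\mu^*$ and the keys, where

$$t_v=\begin{cases}1&\text{if }\mu(v)=\mu^*(v),\\-1/(|A|-1)&\text{otherwise.}\end{cases}$$

The $t_v$ are independent, with $\mathbb Et_v=0$ and $\mathbb E|t_v|=2/|A|$.

Consider a rollout $\omega$ that avoids plain tables and makes moves $x_v$ at its switches. It observes at most one key bit, and

$$\frac{\mathbb P(\omega\mid\mu^*,\mathcal G)}{\mathbb P(\omega\mid\mathcal G)}=\mathbb E_{\rm keys}\Big[\prod_v(1+x_v\sigma(v)t_v)\ \Big|\ \text{observed bit}\Big].\tag{15}$$

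Expand the product over sets $U$ of visited switches. **Every term with $1\le|U|<k$ vanishes.**

To see this, let $j$ be the largest stage meeting $U$. Condition on $\kappa_1,\dots,\kappa_j$ and on the observed bit. This fixes the intended moves of earlier stages and every $s$ in stage $j$. The two seeds of stage $j$ remain independent and uniform.

The gates visited in stage $j$ lie at different levels and use different pads. Since $U$ contains no complete block, each block that it meets contributes a nonempty product of that block's pads. Each gate root in $U$ contributes its pad $\rho_0$. There are two cases:

- If $U$ meets a last block in stage $j$, then $\prod_{v\in U}\sigma(v)$ is a function of the first seed times a nonempty product of fewer than $k^2$ second-seed pads.
- Otherwise it is, up to a fixed sign, a nonempty product of fewer than $k^2$ first-seed pads.

Its mean is zero in both cases. The mean absolute deviation of (15) from $1$ is therefore at most

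$$\sum_{i\ge k}\binom Hi(2/|A|)^i\le2(2H/|A|)^k.$$

A rollout passes from one stage to the next with probability at most $m\eta=1/40$, whatever the coins are. So it enters a plain table with probability at most $(H+1)2^{-J}=(H+1)|A|^{-k}$. Also $\mathbb P(\mathcal G^c)\le|S|H2^{1-|A|}$.

For large $k$, the unconditional law of $(\mu^*,\omega)$ is thus within total variation $\zeta=|A|^{-k/2}$ of the product of its marginals. Couple $\omega$ with a variable $\omega'$ independent of $\mu^*$, so that $\mathbb P(\omega\ne\omega')\le\zeta$. The information gain is at most the conditional entropy of $\omega$ given $\omega'$. Fano's inequality gives

$$I(\mu)\le\zeta\ln(e/\zeta)+\zeta H\ln|S|\le|A|^{-k/3}.\tag{16}$$

### B.4. Bayesian Regret

On $\mathcal G$, the maze has optimal value at least $1-2\eta\ge0.95$. Under the prior, a fixed policy makes fair moves in the first gate, so its mean value is at most $1/2+2\eta\le0.55$.

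Give the initial state two actions. One enters the maze. The other, called *exit*, usually leads to a lottery of value $0.7$. With probability $p=|A|^{-k/4}$, it leads instead to a choice between a fresh key bit and a lottery of value $1/2$.

On $\mathcal G$, the optimal initial action is always to enter the maze, and the fresh bit is independent of the maze. Hence (16) still holds for every policy that enters the maze.

The policy that exits and tries the fresh bit has mean value above $0.55$ and information gain $p\ln2>|A|^{-k/3}$. Moving probability from any maze policy to this one lowers the regret and raises the information gain. EXACT-IDRL therefore exits.

Until the event of probability $p$ first occurs, the posterior equals the prior. Each such episode has expected regret at least $0.95\,\mathbb P(\mathcal G)-0.71\ge0.2$. For $t\le1/(2p)$, the event has not occurred before episode $t$ with probability at least $1/2$. Summing over episodes gives $\mathrm{BayesRegret}(T)\ge T/10$. ∎
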